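# Learning under Competition with Few or No Messages: The Exact Price of Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $U$ secondary users who learn to share $C>U$ channels with unknown i.i.d. availabilities. The users have pre-allocated indices, a common clock and perfect sensing, but no collision feedback. They exchange information only at prescheduled slots $t_1<t_2<\cdots$, possibly never. We determine the exact coefficient of $\log n$ in the optimal regret when there is no exchange ($\theta=0$) or when $\log t_m/\log t_{m+1}\to\theta>0$. The result holds for generic availabilities and for every linear throughput objective whose optimum generically separates identical users and is unique up to swapping them. Our policy uses one public bit per exchange, while the matching lower bound allows unlimited messages.

For the collision channel with equal rates, the worst-case ratio to the centralized regret is
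$$\max_{1\le h\le \min(U,\,C-U)}\ \frac{1+\frac12+\cdots+\frac1h}{1+(h-1)\theta}.$$
Thus complete silence costs a factor of at most $1+\log U$. When $\min(U,C-U)\ge2$, $(1+o(1))\log_2\log n$ scheduled exchanges are necessary and sufficient to match the centralized coefficient at every vector of distinct availabilities. The lower-bound expression of Anandkumar, Michael and Tang is the limit of the optimal coefficient without exchanges as distinct user rates become equal.

## 1. Introduction

In a cognitive radio network, secondary users transmit on channels that the primary users leave idle. A secondary user senses one channel at a time, does not know how often each channel is free, and loses its transmission if another user makes the same choice. Regret measures the throughput lost to these limitations.

Anandkumar, Michael and Tang [1] showed that distributed users can have regret $O(\log n)$ in $n$ slots, the same order as a central controller. The cost of being distributed therefore lies in the coefficient of $\log n$. Their lower bound charges every user for learning every bad channel, and can be almost $U$ times the centralized coefficient.

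It was later found that users can remove this cost by signalling through collisions [7, 8]. This leaves open the question behind the bound in [1]: what does it cost *not* to communicate, and how much communication removes that cost?

### 1.1 Summary of Results

Throughout, users have indices and use no collision feedback, as in the policy $\rho^{\rm PRE}$ of [1]. Sensing is perfect, exchanges are prescheduled, and the horizon is unknown.

- **Exact coefficient.** One policy attains the value $c_\theta(\mu)$ of a linear program (Theorem 1). For regular schedules and generic $\mu$, no uniformly good policy does better (Theorem 2). Users may have different rates, subject to Assumption A below.
- **Equal rates.** Without exchanges, the coefficient has a closed form, and the worst-case price of decentralization is a harmonic number (Theorems 3 and 4).
- **A sharp threshold.** With equal rates, one public bit at each slot $2^{2^m}$ gives the centralized coefficient. If $\min(U,C-U)\ge2$, asymptotically fewer exchanges fail on some instance, whatever they carry (Corollary 5).
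- **Nearly equal rates.** Without exchanges, the coefficient tends to the expression in [1] as distinct rates become equal (Theorem 6). For $U\ge2$ it is therefore discontinuous at equal rates.

The saving comes from agreeing on a tentative allocation. Users who sense the same channel in the same slot see the same bit, so they can agree on one at cost $o(\log n)$. Each user then needs to check only that *its own* channel should be kept. The holder of the $q$-th weakest allocated channel must move only if $q$ unallocated channels are better than it. It can therefore collect $1/q$ of the usual evidence on each of them.

### 1.2 Related Work

**Multi-armed bandits.** The optimal coefficient is due to Lai and Robbins [2] for one user, and to Anantharam, Varaiya and Walrand [3] for centralized users. Our program is a multi-user form of the one of Graves and Lai [4], and our lower bound uses the change-of-measure method of these papers. The pattern of a short warm-up, planned exploration and a recovery phase follows Lattimore and Szepesvári [13]. Jin et al. [14] show that a single anytime learner needs slightly more than order $\log\log n$ batches for asymptotic optimality. Our users, in contrast, see their own samples immediately.

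**Cognitive medium access and learning.** Liu and Zhao [5] obtained the expression in [1] for time-division policies. Besson and Kaufmann [6] proposed a bound of $U$ times the centralized coefficient. Boursier and Perchet [7] showed that collision feedback defeats these bounds. Wang et al. [8] attained the centralized coefficient with users who listen for signals continually. The survey [9] describes the factor $U$ as remaining valid when collision information is not used. We show that with indices and perfect sensing, the right factor is logarithmic.

Bubeck, Budzinski and Sellke [10] obtained nearly optimal minimax regret without communication. Liu and Sellke [11] characterized the gap-dependent trade-offs under independent observations, up to factors polynomial in $C$ and $\log n$. Neither determines the coefficient. Shared observations have been used to keep learners coordinated in, for example, [12], where the team receives a common reward. Here shared samples cost collisions, and we use too few of them to make the tentative allocation reliable.

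## 2. System Model & Recap of Bandit Results

### 2.1 System Model

Channel $i$ is free in slot $t$ if $W_i(t)=1$. The $W_i(t)$ are independent Bernoulli variables with unknown means $\mu\in(0,1)^C$. A *joint action* is a vector $a\in[C]^U$. User $j$ senses channel $a_j$ and observes $W_{a_j}(t)$, whatever the others do. We write $i\in a$ if some user selects $i$. The expected throughput is
$$f(a,\mu)=\sum_i w_i(a)\mu_i$$
for known weights $w$. In the *collision channel* with rates $r_{ji}>0$, we have $w_i(a)=r_{ji}$ if $j$ is the sole user of $i$, and $w_i(a)=0$ if $i$ has no sole user. *Equal rates* means $r_{ji}=1$, which is the model of [1].

The users are partitioned into classes of identical users; singletons are allowed. For a permutation $\pi$ preserving the classes, we call $a^\pi=(a_{\pi(j)})_j$ a *rearrangement* of $a$, and we require $w(a^\pi)=w(a)$.

Suppose $d$ puts users of the same class on different channels. Its *cell* is
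$$\Theta_d=\{\mu\in(0,1)^C:\ f(d,\mu)>f(a,\mu)\text{ unless $a$ is a rearrangement of }d\}.$$
We fix one representative $d$ for each nonempty cell. The cells are disjoint open convex polyhedra. Let $\Theta$ be their union.

**Assumption A.** $\Theta$ is dense in $(0,1)^C$.

This holds for the collision channel whenever users of different classes have different rates on each channel. Indeed, an optimal action has no collision, since a colliding user could move to an unused channel. A collision-free action is determined up to rearrangement by its weights. So $\Theta$ contains everything outside finitely many hyperplanes. Equal rates are the case of one class.

For $\nu\in[0,1]^C$, let $d(\nu)$ represent a cell whose closure contains $\nu$, chosen by a fixed rule.

We call $\mu\in\Theta$ *generic* if, for every cell and every set $\Phi$ of channels, $\mu_\Phi$ is not on the boundary of the projection of that cell onto the coordinates $\Phi$. This excludes only points of finitely many hyperplanes. In the collision channel with rates depending only on the user, cells and their projections are given by inequalities $\lambda_i>\lambda_{i'}$. In that case every $\mu$ with distinct entries is generic.

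### 2.2 Problem Formulation

The users know their indices, $U$, $w$, the channel labels and the slot number. A *schedule* is a deterministic sequence $2\le t_1<t_2<\cdots$, possibly finite or empty. At the end of slot $t_m$, the users may share their entire histories. Otherwise each user sees only its own sensing results. Shared and private randomness are allowed. Put
$$\theta=\liminf_{m\to\infty}\frac{\log t_m}{\log t_{m+1}},$$
with $\theta=0$ for a finite schedule. A schedule is *regular* if it is empty or if this ratio has a positive limit.

Let $\Delta_a(\mu)=\max_b f(b,\mu)-f(a,\mu)$, and let $A(t)$ be the joint action in slot $t$. The regret is
$$R(n;\mu)=\mathbb E_\mu\sum_{t\le n}\Delta_{A(t)}(\mu).$$
A policy is *uniformly good* if $R(n;\mu)=o(n^\alpha)$ for all $\alpha>0$ and $\mu\in\Theta$. This is the usual definition through regret. The lower bound in [1] is stated under the stronger requirement that each user spend all but $o(n^\alpha)$ expected slots on one fixed channel.

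### 2.3 Known Coefficients

Let $D(p,q)$ be the Bernoulli Kullback–Leibler divergence. For equal rates and $\mu_1>\cdots>\mu_C$, the centralized optimum [3] and the expression in [1, 5] are
$$c^{\rm CENT}=\sum_{i>U}\frac{\mu_U-\mu_i}{D(\mu_i,\mu_U)},\qquad c^{\rm AMT}=\sum_{i>U}\sum_{j=1}^U\frac{\mu_U-\mu_i}{D(\mu_i,\mu_j)}.$$

### 2.4 The Distributed Coefficient

Let $F_j(d)$ be the set of channels that $d$ gives to the class of user $j$. The parameters under which user $j$ must leave channel $d_j$ form the set
$$\Lambda_j(d)=\bigcup\{\Theta_{d'}:\ d_j\notin F_j(d')\}.$$
We give a user's own samples weight $1$ and the other users' samples weight $\theta$:
$$\kappa_{ij}(a)=\begin{cases}1,& i=a_j,\\ \theta,& i\in a,\ i\ne a_j,\\ 0,& i\notin a,\end{cases}\qquad I_j(x;\mu,\lambda)=\sum_a x_a\sum_i\kappa_{ij}(a)D(\mu_i,\lambda_i).$$
For $\mu\in\Theta$, a nonnegative vector $x=(x_a)$ is *feasible* if
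$$I_j(x;\mu,\lambda)\ge1\quad\text{for all $j$ and all }\lambda\in\Lambda_j(d(\mu)).\tag{1}$$
Define
$$c_\theta(\mu)=\inf\{\langle x,\Delta(\mu)\rangle:\ x\text{ feasible}\}.$$
This is finite: $\Lambda_j(d(\mu))$ is at positive distance from $\mu$, so a large constant vector is feasible.

## 3. Proposed Algorithm & Lower Bound

### 3.1 The Audit Policy $\rho^{\rm AUD}$

Epoch $k$ consists of the slots $e^k<t\le e^{k+1}$. If $\theta>0$ and $t_m$ is the last exchange with $t_m\le e^k$, put $k'=(\lfloor\log t_m\rfloor-1)^+$. This is the last epoch on which that exchange will report. In all other cases put $k'=0$.

Let $\delta_k=(1-k'/(\theta k))^+$ if $\theta>0$, and $\delta_k=0$ otherwise. Then $\delta_k\to0$ by the definition of $\theta$. Set
$$\epsilon_k=k^{-1/8},\qquad \eta_k=(\log k)^{-1/2}+2\sup_{l\ge k}\delta_l,\qquad g_k=\max_{3\le l\le k}\frac{(1+\eta_l)\,l}{\log l}.$$
The sequence $\eta_k$ decreases to $0$, and $g_k\sim k/\log k$.

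The first five stages below take a number of slots bounded by a known polynomial in $k$. Fix $k_0\ge16$ so that they fit into every epoch $k\ge k_0$. Earlier slots are played arbitrarily.

1. **Pilot.** All users sense together until each channel has $\lceil\sqrt k\rceil$ pilot samples in total. They obtain the same empirical mean vector $\hat\mu_k$ and the same default allocation $d^k=d(\hat\mu_k)$.

2. **Plan.** By a fixed rule, they choose $x^{(k)}$ minimizing $\langle x,\Delta(\hat\mu_k)\rangle$ among vectors feasible for $\hat\mu_k$ with $\|x\|_1\le\log\log k$. If $\hat\mu_k\notin\Theta$ or no such vector exists, then $x^{(k)}=0$.

3. **Audit.** In a fixed order, they play each joint action $a$ until its total number of audit slots is
$$N_a(k)=\Big\lceil\sqrt k+g_k\sum_{l=k_0}^k x_a^{(l)}/l\Big\rceil.$$
For $i\in a$, the states of channel $i$ in these slots form *block* $(a,i)$. User $j$ sees the blocks $(a,a_j)$. Block $(a,i)$ is *consistent at $k$* if the mean of its $N_a(k)$ samples is within $2\epsilon_k$ of $\hat\mu_{k,i}$.

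4. **Test.** Put
$$D_k(i,\lambda)=\min\{D(p,\lambda_i):\ p\in[0,1],\ |p-\hat\mu_{k,i}|\le2\epsilon_k\},$$
$$T_{j,k}(\lambda)=\sum_a\Big[N_a(k)D_k(a_j,\lambda)+N_a(k')\sum_{i\in a,\ i\neq a_j}D_{k'}(i,\lambda)\Big].$$
User $j$ *passes* if its own blocks are consistent at $k$, all blocks were consistent at $k'$, and
$$T_{j,k}(\lambda)\ge k+\sqrt k\quad\text{for all }\lambda\in\Lambda_j(d^k).\tag{2}$$
Otherwise it is *alarmed*. If $k'<k_0$, the condition and the terms involving $k'$ are omitted.

5. **Repair.** For $Ck^2$ slots, each passing user $j$ plays $d_j^k$. The alarmed users sense channels $1,\dots,C$ in order, $k^2$ times each. They obtain the same empirical mean vector $\tilde\mu_k$ and put $d'=d(\tilde\mu_k)$. They then form a rearrangement $b$ of $d'$ as follows. Every user with $d_j^k\in F_j(d')$ keeps $b_j=d_j^k$. The remaining users and channels of each class are matched in increasing order.

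6. **Access.** For the rest of the epoch, user $j$ plays $d_j^k$ if it passed and $b_j$ if it is alarmed.

The only information needed from an exchange is whether all blocks were consistent at $k'$. This is one public bit, the AND of one bit per user. When $\theta=0$, nothing is exchanged. The action $b$ is well defined because $d^k$ puts users of the same class on different channels.

### 3.2 Regret under $\rho^{\rm AUD}$

**Theorem 1 (Regret under $\rho^{\rm AUD}$).** *Under Assumption A and for any schedule, $\rho^{\rm AUD}$ has $R(n;\mu)=O(\log^3n)$ for every $\mu\in(0,1)^C$. For every $\mu\in\Theta$,*
$$\limsup_{n\to\infty}\frac{R(n;\mu)}{\log n}\le c_\theta(\mu).$$

In the proof, $\|\cdot\|$ is the maximum norm, and constants may depend on $\mu$, the model and the schedule. The pilot slots form a deterministic set, and their samples determine all plans, audit slots and repair slots. Conditionally on all pilot samples, distinct blocks are therefore independent Bernoulli samples of fixed sizes. We define $\tilde\mu_k$ and $b$ from the channel states in the repair slots even when nobody is alarmed.

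The first lemma shows that access is reliable even if the pilot estimate is wrong.

**Lemma 1.** *For every $\mu\in(0,1)^C$ there is $\gamma>0$ such that the access action of epoch $k$ is suboptimal with probability at most $2Ce^{-2\gamma^2k^2}+Ue^{-k-\sqrt k}$.*

*Proof.* Choose $\gamma$ so that every cell within distance $\gamma$ of $\mu$ has $\mu$ in its closure. By Hoeffding's inequality, $\|\tilde\mu_k-\mu\|\le\gamma$ except with probability $2Ce^{-2\gamma^2k^2}$. In that case $\mu$ is in the closure of $\Theta_{d'}$, so $b$ is optimal for $\mu$.

The users play $b$ unless some passing user $j$ has $b_j\ne d_j^k$. For such a user, $d_j^k\notin F_j(d')$, so $\Theta_{d'}\subseteq\Lambda_j(d^k)$. By (2) and continuity,
$$T_{j,k}(\mu)\ge k+\sqrt k.$$
This inequality depends only on the pilot samples; condition on them. By the Chernoff bound, block $(a,i)$ is consistent at $l$ with probability at most $\exp(-N_a(l)D_l(i,\mu))$. The blocks appearing in $T_{j,k}$ are distinct, hence independent. So user $j$ passes with probability at most $e^{-T_{j,k}(\mu)}$. A union bound over $j$ finishes the proof. ∎

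We next need a perturbation bound that is uniform in the alternative. There is a constant $K$ such that, for all small $\epsilon$, all $p,p'$ within $\epsilon$ of $\mu_i$, and all $q\in(0,1)$,
$$D(p',q)\ge(1-K\epsilon)D(p,q)-K\epsilon.\tag{3}$$
To see this, write $D(p,q)$ as $p\log\frac1q+(1-p)\log\frac1{1-q}$ minus the entropy of $p$. Replacing $p$ by $p'$ multiplies each of the two nonnegative terms by $1+O(\epsilon)$. The entropy is bounded and locally Lipschitz.

**Lemma 2.** *Let $\mu\in\Theta$. For all large $l$, if $\|\hat\mu_l-\mu\|\le\epsilon_l$, then $d^l=d(\mu)$ and $x^{(l)}$ is feasible for $\hat\mu_l$. Moreover,*
$$\limsup_{l\to\infty}\mathbb E\langle x^{(l)},\Delta(\mu)\rangle\le c_\theta(\mu).$$

*Proof.* Fix $x$ feasible for $\mu$, and fix $\zeta>0$. On the stated event and for large $l$, $\hat\mu_l$ lies in the cell of $\mu$. By (3), $(1+\zeta)x$ is feasible for $\hat\mu_l$, and it satisfies the norm bound. Hence $x^{(l)}$ is feasible and
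$$\langle x^{(l)},\Delta(\hat\mu_l)\rangle\le(1+\zeta)\langle x,\Delta(\hat\mu_l)\rangle.$$
The vectors $\Delta(\hat\mu_l)$ and $\Delta(\mu)$ have the same zero coordinates, and the ratios of their other coordinates tend to $1$. So, uniformly on this event,
$$\langle x^{(l)},\Delta(\mu)\rangle\le(1+\zeta+o(1))\langle x,\Delta(\mu)\rangle.$$
The event fails with probability at most $2Ce^{-2l^{1/4}}$, and the cost is always $O(\log\log l)$. Take expectations, and then the infimum over $x$ and $\zeta$. ∎

**Lemma 3.** *Let $\mu\in\Theta$. With probability $1-O(k^{-4})$, we have $d^k=d(\mu)$ and every user passes in epoch $k$.*

*Proof.* Let $k$ be large. If $\theta=0$, ignore every mention of $k'$ below. If $\theta>0$, then $\theta k/2\le k'<k$. Consider the following event:

- $\|\hat\mu_l-\mu\|\le\epsilon_l$ for all $l$ with $\log^8k\le l\le k$;
- for $l\in\{k,k'\}$, every block mean at $l$ is within $\epsilon_l$ of its expectation.

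Each of these means uses at least $\sqrt l$ samples. By Hoeffding's inequality, the event fails with probability $O(ke^{-2\log^2k})=O(k^{-4})$. On the event, $d^k=d(\mu)$ and all consistency conditions hold. It remains to verify (2).

Let $\mathcal L$ be the set of integers in $[\log^8k,\ k/\log k]$, and put
$$z=\frac1{\log k}\sum_{l\in\mathcal L}\frac{x^{(l)}}l,\qquad \omega_k=\frac{\log\log k}{\log k}.$$
The coefficients in $z$ sum to $1-O(\omega_k)$. The definitions of $g$ and $N$ give
$$N_a(k)\ge(1+\eta_k)k z_a,\qquad N_a(k')\ge(1+\eta_k)k'z_a\ge(1+\eta_k)(1-\delta_k)\theta k z_a.$$
Fix $\lambda\in\Lambda_j(d(\mu))$ and write $\underline D_i=\min\{D_k(i,\lambda),D_{k'}(i,\lambda)\}$. Then
$$T_{j,k}(\lambda)\ge(1+\eta_k)(1-\delta_k)\,k\sum_a z_a\sum_i\kappa_{ij}(a)\underline D_i.$$

The values $p$ in the definition of $\underline D_i$, and the estimates $\hat\mu_{l,i}$ for $l\in\mathcal L$, all lie within $1/\log k$ of $\mu_i$. By (3), Lemma 2 and the norm bound on $x^{(l)}$,
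$$\sum_a x_a^{(l)}\sum_i\kappa_{ij}(a)\underline D_i\ge1-O(\omega_k)\qquad(l\in\mathcal L),$$
uniformly in $\lambda$. Also $(1+\eta_k)(1-\delta_k)\ge1+\frac12(\log k)^{-1/2}$ once $\delta_k\le\frac12$. Therefore
$$T_{j,k}(\lambda)\ge k\Big(1+\tfrac12(\log k)^{-1/2}\Big)\big(1-O(\omega_k)\big)\ge k+\sqrt k.\qquad∎$$

*Proof of Theorem 1.* We sum over the epochs up to $\bar k=\lceil\log n\rceil$. The pilot stages cost $O(\sqrt{\bar k})$. The access stages cost $O(1)$ in total, since the bound of Lemma 1 multiplied by $e^{k+1}$ is summable. The audit and repair stages occupy $O(\bar k^3)$ slots. This proves the first claim.

Now let $\mu\in\Theta$. By Lemma 3, the repair stages cost $\sum_kO(k^2\cdot k^{-4})=O(1)$. By Lemma 2 and $g_k\sim k/\log k$, the audit stages cost at most
$$O(\sqrt{\bar k})+g_{\bar k}\sum_{l=k_0}^{\bar k}\frac{\mathbb E\langle x^{(l)},\Delta(\mu)\rangle}{l}\le(c_\theta(\mu)+o(1))\,\bar k.\qquad∎$$

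### 3.3 Lower Bound on Regret

**Theorem 2 (Lower bound for uniformly good policies).** *Let the schedule be regular and $\mu$ generic. Every uniformly good policy satisfies*
$$\limsup_{n\to\infty}\frac{R(n;\mu)}{\log n}\ge c_\theta(\mu).$$
*For the empty schedule, the same holds with $\liminf$.*

Write $d=d(\mu)$. Optimal actions cost nothing, so some channels can be learned for free. Let $\Phi_j$ be the set of channels $i$ with $\kappa_{ij}(a)>0$ for some optimal $a$, and put
$$\Lambda_j^\circ=\{\lambda\in\Lambda_j(d):\ \lambda=\mu\text{ on }\Phi_j\}.$$

**Lemma 4.** *For generic $\mu$, the value $c_\theta(\mu)$ is unchanged if (1) is imposed only for $\lambda\in\Lambda_j^\circ$.*

*Proof.* Let $x$ satisfy the reduced constraints, and let $\zeta>0$. Let $x^B$ be $x$ with $B$ added to the coordinate of every optimal action. This does not change the cost, so it suffices to show that $(1+\zeta)x^B$ is feasible for some $B$.

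Suppose not. Along a sequence $B\to\infty$ there are a fixed user $j$, a fixed cell $\Theta_{d'}\subseteq\Lambda_j(d)$, and points $\lambda^B\in\Theta_{d'}$ converging to some $\lambda\in[0,1]^C$, such that
$$I_j(x^B;\mu,\lambda^B)<1/(1+\zeta).$$
Then $\lambda=\mu$ on $\Phi_j$. By lower semicontinuity, $I_j(x;\mu,\lambda)<1$, with the convention $0\cdot\infty=0$.

Thus $\mu_{\Phi_j}$ lies in the closure of the projection of $\Theta_{d'}$. By genericity it lies in the projection itself, so some $\lambda'\in\Theta_{d'}$ equals $\mu$ on $\Phi_j$. For $0<s\le1$, the point $(1-s)\lambda+s\lambda'$ lies in the open convex set $\Theta_{d'}$, and hence in $\Lambda_j^\circ$. Since $I_j$ is convex in its last argument, its value at this point is below $1$ for small $s$. This contradicts the reduced constraints. ∎

A policy may assign channels to identical users at random, so we label users by the roles they play. Fix $n$, and let $\tau$ be an independent uniform slot in $[n]$. If $A(\tau)$ is optimal for $\mu$, let $\pi_n$ be the class-preserving permutation with $A(\tau)^{\pi_n}=d$. Otherwise let $\pi_n$ be the identity.

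Let $s<n$ be the last exchange before slot $n$, with $s=0$ if there is none. The *view* of user $u$ consists of all random seeds, $\tau$, all channel states sensed by anyone up to slot $s$, and those sensed by $u$ in $(s,n]$. Let $J_u(\lambda)$ be the sum of $D(\mu_i,\lambda_i)$ over the distinct states $W_i(t)$ in this view.

**Lemma 5.** *For any schedule, any uniformly good policy, any $\mu\in\Theta$ and any $\lambda\in\Lambda_j(d)$,*
$$\mathbb E_\mu J_{\pi_n(j)}(\lambda)\ge(1-o(1))\log n.$$

*Proof.* Fix $\zeta\in(0,1)$ and a user $u$ in the class of $j$. The event
$$E=\{A_u(\tau)=d_j,\ J_u(\lambda)\le(1-\zeta)\log n\}$$
is determined by the view of $u$. No action with $a_u=d_j$ is optimal for $\lambda$. Hence $\mathbb P_\lambda(E)=O(R(n;\lambda)/n)\le n^{-1+o(1)}$.

List the states in the view chronologically. The location of each is determined by the seeds and the earlier states in the list. So the log-likelihood ratio $L$ of the view, under $\mu$ against $\lambda$, is the sum of the log-likelihood ratios of these states. Under $\mu$, $L-J_u$ is a sum of martingale differences. The term for a state of channel $i$ has conditional variance at most $K'D(\mu_i,\lambda_i)$, where $K'$ depends only on $\mu$ and $\lambda$.

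Stop this sum just before the running value of $J_u$ would exceed $\log n$. The stopped sum has variance at most $K'\log n$, and it equals $L-J_u$ on $E$. Chebyshev's inequality and a change of measure give
$$\mathbb P_\mu(E)\le\frac{4K'}{\zeta^2\log n}+n^{1-\zeta/2}\,\mathbb P_\lambda(E)\to0.$$
Under $\mu$, the action $A(\tau)$ is optimal with probability tending to $1$. A union bound over $u$ now shows that $J_{\pi_n(j)}(\lambda)>(1-\zeta)\log n$ with probability tending to $1$. Finally, $\zeta$ is arbitrary. ∎

*Proof of Theorem 2.* We first record a consequence of Lemma 4. Suppose nonnegative vectors $z^{(r)}$ satisfy
$$\liminf_{r\to\infty} I_j(z^{(r)};\mu,\lambda)\ge1\quad\text{for each $j$ and each }\lambda\in\Lambda_j^\circ.\tag{4}$$
Then $\liminf_r\langle z^{(r)},\Delta(\mu)\rangle\ge c_\theta(\mu)$. Indeed, along any subsequence with bounded cost, the coordinates of suboptimal actions have a convergent subsequence. Only these coordinates enter the cost and (4), so Lemma 4 applies to the limit.

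For the empty schedule, put
$$z_a^{(n)}=\frac{\mathbb E_\mu\#\{t\le n:\ A(t)^{\pi_n}=a\}}{\log n}.$$
Its cost is $R(n;\mu)/\log n$, and Lemma 5 gives (4).

Now let $\theta>0$ and $t_0=0$. We relabel each interval between exchanges separately:
$$Y_a^{(m)}=\sum_{l=1}^m\mathbb E_\mu\#\{t\in(t_{l-1},t_l]:\ A(t)^{\pi_{t_l}}=a\},\qquad y^{(m)}=\frac{Y^{(m)}}{\log t_m}.$$
Rearranging an action changes neither its gap nor its set of channels. So $y^{(m)}$ has cost $R(t_m;\mu)/\log t_m$. For the same reason, Lemma 5 with $n=t_m$ reads
$$\sum_a\Big[Y_a^{(m)}D(\mu_{a_j},\lambda_{a_j})+Y_a^{(m-1)}\sum_{i\in a,\ i\ne a_j}D(\mu_i,\lambda_i)\Big]\ge(1-o(1))\log t_m.$$
Divide by $\log t_m$, and use $Y^{(m-1)}/\log t_m=(1+o(1))\,\theta\,y^{(m-1)}$. All terms are nonnegative, so averaging over $m\le r$ shows that
$$z^{(r)}=\frac1r\sum_{m\le r}y^{(m)}$$
satisfies (4). The upper limit of its cost is at most $\limsup_nR(n;\mu)/\log n$. ∎

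## 4. The Price of Decentralization on the Collision Channel

In this section $\mu$ has distinct entries. We number the channels so that $\mu_1>\cdots>\mu_C$, and we take $d_j=j$. Channels $i>U$ are the *$U$-worst* channels. Put $M=\min(U,C-U)$ and $H_h=1+\frac12+\cdots+\frac1h$.

### 4.1 Equal Rates

**Theorem 3 (Coefficient for equal rates).** *With equal rates, $c_\theta(\mu)$ is the minimum of $\sum_{i>U}(\mu_U-\mu_i)\sum_jx_{ij}$ over $x_{ij}\ge0$, subject to*
$$\sum_{i\in B}\Big[(1-\theta)x_{ij}+\theta\sum_{u}x_{iu}\Big]D(\mu_i,\mu_j)\ge1\tag{5}$$
*for every user $j$ and every set $B$ of $U+1-j$ of the $U$-worst channels. In particular, $c_1=c^{\rm CENT}$ and*
$$c_0(\mu)=\sum_{q=1}^M\ \min_{1\le h\le q}\frac{V_q(C-U-q+h)}h,\tag{6}$$
*where $V_q(v)$ is the sum of the $v$ smallest of the numbers $(\mu_U-\mu_i)/D(\mu_i,\mu_{U+1-q})$, $i>U$.*

*Proof.* Here $\Phi_j=[U]$. Every $\lambda\in\Lambda_j^\circ$ raises at least $U+1-j$ of the $U$-worst channels above $\mu_j$. Conversely, raising any such set $B$ to just above $\mu_j$ gives a point of $\Lambda_j^\circ$. By Lemma 4, the constraints are therefore
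$$\sum_{i\in B}\sum_ax_a\kappa_{ij}(a)D(\mu_i,\mu_j)\ge1.$$
Put $x_{ij}=\sum_{a:a_j=i}x_a$. Then
$$\sum_ax_a\kappa_{ij}(a)\le(1-\theta)x_{ij}+\theta\sum_ux_{iu},\qquad \Delta_a(\mu)\ge\sum_{j:\,a_j>U}(\mu_U-\mu_{a_j}).\tag{7}$$
The second inequality holds because, if $v$ users select $U$-worst channels, the others earn at most $\mu_1+\dots+\mu_{U-v}$. Both are equalities if we use only the actions that put one user on a $U$-worst channel and the others on $1,\dots,U-1$. This proves (5). For $\theta=1$, the constraints with $j=U$ imply the rest, so $c_1=c^{\rm CENT}$.

For $\theta=0$ the program separates over users. Fix $j=U+1-q$ with $q\le M$; the other users have no constraint. Put $y_i=x_{ij}D(\mu_i,\mu_j)$ and $v(s)=\#\{i>U:y_i>s\}$. The constraint says that the $q$ smallest $y_i$ sum to at least $1$, that is,
$$\int_0^\infty\big(v(s)-(C-U-q)\big)^+ds\ge1.$$
The cost is at least $\int_0^\infty V_q(v(s))\,ds$, and hence at least the $q$-th term of (6). That value is attained by setting $y_i=1/h$ on the $C-U-q+h$ cheapest channels and $y_i=0$ on the rest, for the best $h$. ∎

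Since $c^{\rm AMT}=\sum_{q\le U}V_q(C-U)$, taking $h=q$ in (6) shows that $c_0<c^{\rm AMT}$ whenever $U\ge2$.

**Lemma 6.** *Let $b_1\ge\dots\ge b_Q\ge0$. Among vectors $\xi\ge0$ with $(1-\theta)\xi_q+\theta\sum_u\xi_u\ge b_q$ for all $q$, the least value of $\sum_q\xi_q$ is*
$$P=\max_{1\le h\le Q}\frac{b_1+\dots+b_h}{1+(h-1)\theta}.$$

*Proof.* Adding the first $h$ constraints gives the lower bound. For $\theta=1$, take $\xi=(b_1,0,\dots,0)$. For $\theta<1$, take $\xi_q=(b_q-\theta P)^+/(1-\theta)$. If exactly $h$ of these are positive, their sum is $(b_1+\dots+b_h-h\theta P)/(1-\theta)\le P$. Increase $\xi_1$ until the sum is $P$. Then all constraints hold. ∎

**Theorem 4 (Worst-case price).** *Consider equal rates and any schedule, regular or not. Put*
$$P(\theta)=\max_{1\le h\le M}\frac{H_h}{1+(h-1)\theta}.$$

*(a) For every $\mu$ with distinct entries, $\rho^{\rm AUD}$ has $\limsup_n R(n;\mu)/\log n\le P(\theta)\,c^{\rm CENT}$.*

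*(b) For every $\zeta>0$ there is such a $\mu$ at which every uniformly good policy has $\limsup_n R(n;\mu)/\log n\ge(P(\theta)-\zeta)\,c^{\rm CENT}$.*

*Proof.* (a) Take $\xi$ from Lemma 6 with $Q=M$ and $b_q=1/q$. Set $x_{i,U+1-q}=\xi_q/D(\mu_i,\mu_U)$, and set the other $x_{ij}$ to zero. Since $D(\mu_i,\mu_j)\ge D(\mu_i,\mu_U)$, each of the $q$ terms in the constraint (5) for $j=U+1-q$ is at least $1/q$. The cost is $P(\theta)c^{\rm CENT}$. Apply Theorem 1.

(b) Suppose $c=\limsup_nR(n;\mu)/\log n$ is finite. Let $n\to\infty$ along a sequence for which the last exchange $s<n$ satisfies $\log(1+s)/\log n\to\theta$. Let $Z$ be the expected number of selections of $U$-worst channels, by all users, up to slot $s$. Let $Z_q$ be the expected number of such selections by user $\pi_n(U+1-q)$ in $(s,n]$.

Fix $\bar D>D(\mu_C,\mu_1)$ and $q\le M$. Apply Lemma 5 to each alternative that raises a $q$-set of $U$-worst channels to just above $\mu_{U+1-q}$. Averaging over these sets gives
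$$\frac{\bar D}{C-U}(Z+Z_q)\ge\frac{1-o(1)}q\log n.$$
By the second inequality in (7), for $h\le M$,
$$(\mu_U-\mu_{U+1})Z\le R(s;\mu),\qquad(\mu_U-\mu_{U+1})\Big(Z+\sum_{q\le h}Z_q\Big)\le R(n;\mu).$$
Sum the averaged inequality over $q\le h$, and use $R(s;\mu)\le(c\theta+o(1))\log n$. We obtain
$$c\,\big(1+(h-1)\theta\big)\ge H_h\,\frac{(C-U)(\mu_U-\mu_{U+1})}{\bar D}.$$
Let the $U$ best means tend to $2/3$, the others tend to $1/3$, and $\bar D$ tend to $D(1/3,2/3)$. The ratio of the last fraction to $c^{\rm CENT}$ tends to $1$. ∎

**Corollary 5 (Exchanges needed for centralized regret).** *Consider equal rates and $\min(U,C-U)\ge2$. Some uniformly good policy attains $c^{\rm CENT}$ at every $\mu$ with distinct entries if and only if $\theta\ge1/2$. Such a schedule has at least $(1-o(1))\log_2\log n$ exchanges in the first $n$ slots. The schedule $t_m=2^{2^m}$, with one public bit per exchange, attains this count.*

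*Proof.* We have $H_h\le1+(h-1)/2$, with equality at $h=2$. So $P(\theta)=1$ exactly when $\theta\ge1/2$. That condition gives $\log_2\log t_m\le(1+o(1))m$, which yields the count. The stated schedule has $\theta=1/2$. ∎

### 4.2 Different Rates

**Theorem 6 (Nearly equal rates).** *Let user $j$ have rate $r_j$ on every channel, with $r_1>\dots>r_U>0$, and let $\mu$ have distinct entries. As all $r_j\to1$,*
$$c_\theta(\mu)\to\sum_{i>U}(\mu_U-\mu_i)\max_{1\le h\le U}\frac1{1+(h-1)\theta}\sum_{j=U+1-h}^U\frac1{D(\mu_i,\mu_j)}.$$
*For $\theta=0$, the limit is $c^{\rm AMT}$.*

*Proof.* The classes are singletons, and the optimum gives the $j$-th best channel to user $j$. So user $j$ must move if exactly one channel crosses the level $\mu_j$, and it need not move if none does. For $\theta>0$ we have $\Phi_j=[U]$, and Lemma 4 gives the constraints
$$\sum_ax_a\kappa_{ij}(a)\ge1/D(\mu_i,\mu_j)\qquad(j\le U<i).$$
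For $\theta=0$ we have $\Phi_j=\{j\}$, and the same constraints hold for all $i\ne j$.

These constraints do not depend on the rates. They remain satisfied when every $x_a$ is truncated at a suitable constant. The optimal value is therefore continuous in the gaps $\Delta_a$, and it tends to the value with equal-rate gaps.

With those gaps, the constraints for $i\le U$ are met at no cost by permuting the users on the best channels. By (7) and its equality cases, the remaining program separates over $i>U$. Lemma 6 with $b_q=1/D(\mu_i,\mu_{U+1-q})$ gives the formula. ∎

This explains the expression in [1]. An arbitrarily small difference in rates forces each user to track the rank of its channel. With exactly equal rates, a user needs to know only that its channel is among the best $U$.

## 5. Numerical Results

We evaluate the formulas on the instance simulated in [1], with $U=4$, $C=9$ and availabilities $0.1,0.2,\dots,0.9$. The entries are asymptotic coefficients of the natural logarithm, not simulation results.

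| Setting | Optimal coefficient |
|---|---|
| Equal rates, centralized | 11.10 |
| Equal rates, one bit at each slot $2^{2^m}$ | 11.10 |
| Equal rates, no exchange | 14.46 |
| Distinct rates tending to 1, no exchange | 19.29 |

In the third row, the holders of the channels with availabilities $0.6$, $0.7$, $0.8$ and $0.9$ contribute $11.10$, $2.23$, $0.80$ and $0.33$, respectively.

## 6. Conclusion

**Summary.** For indexed users with perfect sensing and no collision feedback, we found the exact logarithmic regret under Assumption A, for regular schedules and generic availabilities. With equal rates, the worst-case price of silence is a harmonic number. One public bit each time the slot number is squared removes that price.

**Outlook.** The results are asymptotic. The policy optimizes over all joint actions, and we have not tried to control its lower-order terms. Imperfect sensing destroys exact agreement on the pilot estimate, so the policy does not extend directly to that case. Objectives whose optimal allocations differ by more than a swap of identical users also remain open.
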